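\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Cov}{Cov}

\title{\bfseries Gaussian Compressive Sensing with an Arbitrary Non-Convex Domain:\\
The Exact Threshold for Stable Recovery in the Proportional Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

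\begin{document}
\maketitle

\begin{abstract}
Stable recovery of a signal in a union of convex sets is governed by
$\sigma(A,S)=\min_{x\in S}\|Ax\|$, where $S$ is a set of unit vectors.
For a standard Gaussian $M\times N$ matrix $A$, Gordon's theorem bounds this quantity from below.
The bound is sharp for convex cones and can be far off for unions.
We determine $\sigma(A,S)$ for every compact subset $S$ of the sphere, up to an error
$o(\sqrt{M+N})$ that is uniform in $S$.
The answer is a variational formula built from a multi-round version of the Gaussian width.
It needs no convexity, symmetry or product structure.
When $M$ is proportional to $N$, it gives the number of measurements that is necessary and sufficient
for stable recovery over any union of convex sets, with the exact leading constant.
It also shows that noiseless $\ell_1$ recovery of all $K$-sparse vectors has a sharp threshold in this regime,
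and identifies the threshold through a problem about scalar random variables.
\end{abstract}

\section{Introduction}

Compressive sensing (CS) recovers a sparse vector $x^\natural\in\R^N$ from $M$ linear measurements
$y=Ax^\natural$ by minimizing the $\ell_1$ norm \cite{FR}.
Zhang, Abdi and Fekri \cite{ZAF} added the information that $x^\natural$ lies in one of $L$ convex sets, which leads to
\begin{equation}\label{eq:zaf}
\min_x\ \|x\|_1\quad\text{s.t.}\quad y=Ax,\quad x\in\bigcup_{i=1}^L\mathcal C_i .
\end{equation}
They asked for the least number of Gaussian measurements that this program needs.
They obtained a sufficient number by combining Gordon's theorem on escape through a mesh \cite{Gordon} with a union bound.

We answer the question for recovery that is stable under noise. The quantity to compute is the restricted singular value
\[
\sigma(A,S)=\min_{x\in S}\|Ax\|,\qquad S\subset\mathbb S^{N-1},
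\]
where $\|\cdot\|$ is the Euclidean norm. Since $L$ may be exponentially large, the set $S$ is essentially arbitrary.

\subsection{Relation with other problems}

\paragraph{Convex priors}
Gordon's theorem says that $\sigma(A,S)$ is at least $\sqrt M$ minus the Gaussian width of $S$, up to lower-order terms.
This is the basis of the measurement bounds in \cite{CRPW}.
For convex cones the bound is sharp, by conic integral geometry \cite{ALMT} or by convex duality \cite{TOH}.
Both converses rely on convexity.

\paragraph{Unions and other non-convex priors}
Model-based CS \cite{BCDH}, unions of subspaces \cite{RRN}, non-convex regularizers \cite{ORS}
and the framework of \cite{ZAF} are analyzed through covering numbers or Gaussian widths.
These give sufficient conditions only.
Stojnic improved Gordon's bound in particular problems \cite{St1} and proposed a hierarchy of further refinements \cite{St2}.
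We know of no earlier formula that is valid for all sets.

\paragraph{Uniform sparse recovery}
Basis pursuit recovers all $K$-sparse vectors exactly when $\ker A$ misses a union of $2^K\binom NK$ convex cones.
Donoho \cite{Donoho} bounded the largest such $K$ from below by a first-moment computation, and \cite{St1} gives further lower bounds.
Our formula characterizes the threshold itself.

\paragraph{Spin glasses}
Minimizing $\|Ax\|^2$ over $S$ is a mean-field spin glass problem, and our formula plays the role of the Parisi formula \cite{Guerra,Tal,Pan}.
The usual proofs of that formula use the structure of a product space or a sphere.
Our use of sequential predictions is related to the control representation of Auffinger and Chen \cite{AC},
the algorithms of El Alaoui, Montanari and Sellke \cite{AMS}, and Mourrat's martingale form of the Parisi formula \cite{Mourrat}.
Huang and Sellke \cite{HS} gave a constructive proof of the spherical Parisi formula.

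\subsection{Our contribution}

\paragraph{Statistical analysis}
Theorem~\ref{thm:main} gives $\sigma(A,S)$ for every compact $S$.
Corollary~\ref{cor:M} converts it into the number of measurements for stable recovery.
Corollary~\ref{cor:l1} gives the threshold for uniform $\ell_1$ recovery.

\paragraph{Method}
To find a point of $S$ near $\ker A$, we plant one in $A$, and we show by a short second-moment argument
that the planted matrix is nearly Gaussian (Lemma~\ref{lem:swap}). This half uses no spin glass theory.
The matching bound combines an interpolation of Guerra's type with a log-concavity argument, which takes the place of product structure.

\paragraph{Scope}
The error term is $o(\sqrt{M+N})$, so the theorem is informative when $M$ is at least proportional to $N$.
It concerns stability. Noiseless uniqueness can need fewer measurements, as a finite domain shows.
The formula is variational, and we give neither a numerical evaluation of it nor an algorithm for Eq.~\eqref{eq:zaf}.

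\section{System Model}

The matrix $A\in\R^{M\times N}$ has i.i.d.\ $\cN(0,1)$ entries. We observe $y=Ax^\natural+e$,
where $x^\natural\in\bigcup_i\mathcal C_i$ is fixed and $\|e\|\le\tau$, and we solve
\begin{equation}\label{eq:noisy}
\min_x\ \|x\|_1\quad\text{s.t.}\quad \|y-Ax\|\le\tau,\quad x\in\bigcup_{i=1}^L\mathcal C_i .
\end{equation}
A \emph{competitor} is a feasible $x$ with $\|x\|_1\le\|x^\natural\|_1$. Every minimizer is a competitor.
The \emph{stability constant} is the least $\kappa$ such that $\|x-x^\natural\|\le\kappa\tau$ for all $\tau>0$, all $e$ and all competitors $x$.
Let $S^\natural$ be the closure of
\[
\Big\{\frac{x-x^\natural}{\|x-x^\natural\|}:\ x\in\bigcup_i\mathcal C_i,\ \|x\|_1\le\|x^\natural\|_1,\ x\ne x^\natural\Big\},
\]
which we assume to be non-empty.

\begin{lemma}
The stability constant equals $2/\sigma(A,S^\natural)$.
\end{lemma}
\begin{proof}
A competitor satisfies $\|A(x-x^\natural)\|\le2\tau$. Conversely, every $x$ in the definition of $S^\natural$
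is a competitor for $e=A(x-x^\natural)/2$ and any $\tau\ge\|e\|$.
\end{proof}

The same lemma holds for any objective function and any domain. From now on $S$ is any non-empty compact subset of $\mathbb S^{N-1}$.

\section{Statistical Property}

The Gaussian width measures how well a point of $S$ can correlate with one Gaussian vector.
We need to record more. Several Gaussian vectors arrive one at a time, and the final point must be predicted before each arrival.

\begin{definition}
A \emph{strategy} is a finite sequence of random vectors $u_1,g_1,\dots,u_k,g_k,x$ in $\R^N$, with $x\in S$,
in which each $g_l$ is standard Gaussian and independent of all vectors listed before it.
A \emph{profile} is a pair $w\in[0,\infty)^k$, $q\in[0,1]^k$.
It is \emph{attainable} on $S$ if some strategy satisfies, with probability at least $1/2$,
\begin{equation}\label{eq:attain}
\ip{g_l}{x}_+\ge w_l\quad\text{and}\quad\|x-u_l\|^2\le1-q_l\qquad\text{for all }l .
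\end{equation}
\end{definition}

\begin{definition}
A \emph{weight} is a continuous, concave, non-increasing function $\lambda:[0,1]\to(0,\infty)$.
For real $M\ge0$, let $d_M(w,q)\in[0,\infty]$ be the infimum of $\|b\|$ over all $b\in[0,\infty)^k$ such that
\begin{equation}\label{eq:feas}
\sum_{l=1}^k\frac{(w_l+b_l)^2}{\lambda(q_l)}\ \ge\ M\int_0^1\frac{dq}{\lambda(q)}
\qquad\text{for every weight }\lambda .
\end{equation}
The \emph{deficit} of $S$ is $\Delta_M(S)=\inf\{d_M(w,q):(w,q)\text{ attainable on }S\}$.
\end{definition}

The attainable profiles depend only on $S$, and the function $d_M$ is the same for all sets.

\begin{theorem}\label{thm:main}
There is a sequence $\epsilon_n\to0$ such that, for all $M,N\ge1$ and every non-empty compact $S\subset\mathbb S^{N-1}$,
\[
\big|\E\,\sigma(A,S)-\Delta_M(S)\big|\le\epsilon_n\sqrt n,\qquad n=\max(M,N).
\]
Consequently $|\sigma(A,S)-\Delta_M(S)|\le\epsilon_n\sqrt n+t$ with probability at least $1-2e^{-t^2/2}$.
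\end{theorem}

\begin{remark}\label{rem:gordon}
Let $\bar w(S)$ be the median of $\max_{x\in S}\ip gx$. It differs from the Gaussian width by $O(1)$.
The vector $\sum_lw_lg_l/\|w\|$ is standard Gaussian, so every attainable profile has $\|w\|\le\bar w(S)$.
The constant weight then gives $\Delta_M(S)\ge\sqrt M-\bar w(S)$, which is Gordon's bound.
The other weights discount correlation that is collected while $x$ is still hard to predict.
By Theorem~\ref{thm:main}, this discount accounts for the whole gap in Gordon's bound.
\end{remark}

\begin{corollary}\label{cor:M}
Let $M^*(S,r)=\sup\{M\ge0:\Delta_M(S)\le r\}$.
For $\epsilon,\eta\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$,
every union of convex sets, every $x^\natural$ in it, and $\epsilon\sqrt N\le r\le\sqrt N$.
With probability at least $1-e^{-cN}$, the stability constant of Eq.~\eqref{eq:noisy} is
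\[
<2/r\quad\text{if }M\ge(1+\eta)M^*(S^\natural,r),\qquad\qquad
>2/r\quad\text{if }M\le(1-\eta)M^*(S^\natural,r).
\]
\end{corollary}

\begin{example}[A converse to Gordon's bound]\label{ex:rev}
Let $\tau\in(0,1]$ solve $\tau-1-\log\tau=\bar w(S)^2/M$.
A profile with two steps gives $\Delta_M(S)\le\sqrt{M\tau}$ (Appendix~\ref{app:cor}). Hence every $S$ satisfies
\[
\sqrt M-\bar w(S)-\epsilon_n\sqrt n\ \le\ \E\,\sigma(A,S)\ \le\ \sqrt{M\tau}+\epsilon_n\sqrt n .
\]
The width confines $\sigma(A,S)$ to this interval, and the predictions determine where in it the value lies.
\end{example}

For uniform sparse recovery the formula reduces to one dimension.
A \emph{scalar strategy of sparsity $\rho$} consists of square-integrable real random variables
$U_1,G_1,\dots,U_k,G_k,X$ and an event $T$. Each $G_l$ is standard normal and independent of the variables before it, and
\[
\E X^2=1,\qquad \Pr(T)\le\rho,\qquad \E\,|X|1_T\ge\tfrac12\E|X| .
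\]
Its profile is $w_l=(\E G_lX)_+$, $q_l=(1-\E(X-U_l)^2)_+$.
Let $\delta(\alpha,\rho)$ be the infimum of $d_\alpha(w,q)$ over these profiles, and put
$\rho_*(\alpha)=\sup\{\rho\in[0,1]:\delta(\alpha,\rho)>0\}$.

\begin{corollary}\label{cor:l1}
Let $M/N\to\alpha\in(0,1)$ and $K/N\to\rho$.
The probability that $\ell_1$ minimization recovers every $K$-sparse $x$ from $Ax$
tends to $1$ if $\rho<\rho_*(\alpha)$, and to $0$ if $\rho>\rho_*(\alpha)$.
\end{corollary}

\section{Method of Proof}

Theorem~\ref{thm:main} follows from two one-sided statements.
In both, $N\to\infty$, $M\le N$, $M/N\to\alpha\in(0,1]$, and $S=S_N$ is arbitrary.

\begin{proposition}\label{prop:up}
$\E\,\sigma(A,S)\le\Delta_M(S)+o(\sqrt N)$.
\end{proposition}

\begin{proposition}\label{prop:low}
$\Delta_M(S)\le\E\,\sigma(A,S)+o(\sqrt N)$.
\end{proposition}

\subsection{From a profile to a point near the null space}

Suppose that $A^\top\xi=g$ for a unit vector $\xi$, and that $\ip gx=w$. Then $Ax$ has the component $w\xi$.
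We want this component to cancel the rest of $Ax$, so $\xi$ has to depend on $x$, which in turn depends on $g$.
The next lemma shows that this circular dependence costs very little.

\begin{lemma}\label{lem:swap}
Let $\Sigma\subset\R^m$ be a finite set of unit vectors whose inner products take at most $r$ values.
Let $g\in\R^N$ be standard Gaussian, and let $\xi\in\Sigma$ be coupled with $g$ in any way.
Let $W$ be a standard Gaussian $m\times N$ matrix independent of $(\xi,g)$.
Then $A^*=\xi g^\top+(I-\xi\xi^\top)W$ satisfies, for every Borel set $E$,
\[
\Pr(A^*\in E)\le\sqrt{r\Pr(W\in E)} .
\]
\end{lemma}
\begin{proof}
Let $p_\xi(g)$ be the conditional law of $\xi$ given $g$.
The density of $A^*$ with respect to the law of $W$ is $\sum_\xi p_\xi(W^\top\xi)$.
The pair $(W^\top\xi,W^\top\xi')$ has the law of a pair $(g,g_\rho)$ of standard Gaussian vectors with correlation $\rho=\ip\xi{\xi'}$.
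So the second moment of the density is
\[
\sum_\rho\ \sum_{\ip\xi{\xi'}=\rho}\E\,p_\xi(g)p_{\xi'}(g_\rho)
\le\sum_\rho\E\sum_\xi p_\xi(g)\sum_{\xi'}p_{\xi'}(g_\rho)\le r .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Appendix~\ref{app:up} uses Eq.~\eqref{eq:feas} to divide the rows of $A$ into finitely many blocks, and applies the lemma within each block.

\subsection{From a point near the null space to a profile}

For each fixed weight, an interpolation gives a strategy that satisfies a form of Eq.~\eqref{eq:feas} on average.
For a general set the profile of this strategy is random, and its average need not be attainable.
The key observation is that the driving Gaussian field, \emph{conditioned on the final point $x$}, is strongly log-concave.
The profile is therefore nearly a function of $x$, and it varies continuously with the weight.
Minimizing over the weight separately for each $x$ then gives one strategy that works for all weights (Appendix~\ref{app:low}).
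Conditional log-concavity of a softmax coupling was used, for a different purpose, by Hua, Song and Tudose \cite{HST}.

\section{Conclusion}

The restricted singular value of a Gaussian matrix on any compact set equals the deficit of that set, up to $o(\sqrt{M+N})$.
In the proportional regime this determines the number of measurements for stable recovery over a union of convex sets,
and the threshold for uniform $\ell_1$ recovery.
It remains open whether the error can be reduced to $o(\sqrt M)$, which would cover $M\ll N$.
It also remains to evaluate $\rho_*$ numerically.

\begin{thebibliography}{99}\small
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~McCoy, J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} 3, 2014.
\bibitem{AC} A.~Auffinger, W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem{BCDH} R.~Baraniuk, V.~Cevher, M.~Duarte, C.~Hegde. Model-based compressive sensing. \emph{IEEE Trans. Inf. Theory} 56, 2010.
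\bibitem{CRPW} V.~Chandrasekaran, B.~Recht, P.~Parrilo, A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Donoho} D.~Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \emph{Discrete Comput. Geom.} 35, 2006.
\bibitem{AMS} A.~El Alaoui, A.~Montanari, M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.
\bibitem{FR} S.~Foucart, H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{FL} S.~Franz, M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.} 111, 2003.
\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Lecture Notes in Math.} 1317, 1988.
\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233, 2003.
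\bibitem{HST} D.~Hua, A.~Song, S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908.
\bibitem{HS} B.~Huang, M.~Sellke. A constructive proof of the spherical Parisi formula. arXiv:2311.15495.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{Mourrat} J.-C.~Mourrat. Un-inverting the Parisi formula. arXiv:2308.10715.
\bibitem{ORS} S.~Oymak, B.~Recht, M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793.
\bibitem{Pan} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{RRN} N.~Rao, B.~Recht, R.~Nowak. Signal recovery in unions of subspaces with applications to compressive imaging. arXiv:1209.3079.
\bibitem{St1} M.~Stojnic. Lifting $\ell_1$-optimization strong and sectional thresholds. arXiv:1306.3770.
\bibitem{St2} M.~Stojnic. Fully lifted random duality theory. arXiv:2312.00070.
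\bibitem{Tal} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.} 163, 2006.
\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, B.~Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{ZAF} H.~Zhang, A.~Abdi, F.~Fekri. Compressive sensing with a multiple convex sets domain. arXiv:1901.07512.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Embedding $S$ in a larger space changes neither $\sigma$ nor $\Delta_M$,
because strategies can be projected, or padded with independent Gaussians. So we may assume $M\le N$.
Both $\E\sigma$ and $\Delta_M$ lie in $[0,\sqrt M]$; for $\Delta_M$, use the one-step profile $(w_1,q_1)=(0,1)$.
A sequence of counterexamples would therefore have a subsequence with $M/N\to\alpha>0$.
This contradicts Propositions~\ref{prop:up} and~\ref{prop:low}.
The tail bound holds because $\sigma(\cdot,S)$ is $1$-Lipschitz in the Frobenius norm.
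\end{proof}

Both propositions use the following operations on profiles.

\begin{lemma}\label{lem:ops}
\begin{enumerate}
\item[(a)] Appending the step $(w_{k+1},q_{k+1})=(0,1)$ preserves attainability.
If Eq.~\eqref{eq:feas} holds, it still holds after each $q_l$ is lowered by at most $\delta\le1$ and $M$ is raised by $M'$,
provided that this step is appended with $b_{k+1}^2=\delta M+M'$.
\item[(b)] For each $j\ge1$, restricting to profiles with $q_1<\dots<q_k=1$ and $k\le j+1$
increases $\Delta_M(S)$ by at most $\sqrt{M/j}$.
\item[(c)] Suppose a strategy satisfies Eq.~\eqref{eq:attain} with probability $p>0$.
Then there is a strategy with $\|x-u_l\|^2\le1-q_l$ for all $l$, and $\ip{g_l}x\ge w_l-Z$ whenever $w_l>0$,
where $Z\ge0$ and $\E Z^2\le2\log(1/p)$.
In particular, $\big((w_l-2\sqrt{\log(1/p)})_+,q_l\big)_l$ is attainable.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $u_{k+1}=x$ and a fresh $g_{k+1}$.
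Applying Eq.~\eqref{eq:feas} to the weight $\lambda((\cdot-\delta)_+)$ shows that the old steps contribute at least
$M\int_0^{1-\delta}1/\lambda$. The new step covers the rest, since $1/\lambda\le1/\lambda(1)$.

(b) By reusing earlier predictions, make $q$ non-decreasing.
Round each $q_l$ down to a multiple of $1/j$ and apply (a).
Then \emph{merge} each group $I$ of steps with the same $q_l$.
Keep the first prediction of the group and use the Gaussian vector $\sum_{l\in I}w_lg_l/\|w_I\|$, or any $g_l$ of the group if $w_I=0$.
Replace $w_I$ and $b_I$ by their norms. Eq.~\eqref{eq:feas} is preserved because $\|w_I\|+\|b_I\|\ge\|w_I+b_I\|$.

(c) Generate $u_1,\tilde g_1,\dots,u_k,\tilde g_k,x$ in this order from the law conditioned on Eq.~\eqref{eq:attain}.
At step $l$, given the past, couple $\tilde g_l$ optimally in $L^2$ with a standard Gaussian $g_l$.
Then $u_1,g_1,\dots,u_k,g_k,x$ is a strategy. Put $Z^2=\sum_l\|\tilde g_l-g_l\|^2$.
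Talagrand's Gaussian transport inequality $W_2^2\le2\,\mathrm{KL}$ \cite{Ledoux}
and the chain rule for relative entropy give $\E Z^2\le2\log(1/p)$.
The last claim is Markov's inequality.
\end{proof}

\section{Proof of Proposition~\ref{prop:up}}\label{app:up}

We pass to subsequences freely. An event is \emph{non-negligible} if its probability is at least $N^{-C}$, with $C$ independent of $N$.

Let $P=\{q_1<\dots<q_k=1\}\subset[0,1]$.
Let $\chi_l$ be the function with $\chi_l(q_j)=1_{l=j}$ that is affine between consecutive points of $P$ and constant on $[0,q_1]$.
A \emph{$P$-weight} is a weight of the form $\lambda=\sum_l\lambda_l\chi_l$. Its \emph{cost vector} is
\[
c_l(P,\lambda)=\lambda_l^2\int_0^1\frac{\chi_l}{\lambda^2}>0 .
\]
We regard it as a function on $P$, extended by zero elsewhere.

A \emph{ladder} on $P$ is a random sequence $R,z_1,g_1,\dots,z_k,g_k,x$ with the following properties.
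The matrix $R$ is standard Gaussian with $N$ columns, and may have no rows.
Each $g_l$ is standard Gaussian and independent of everything listed before it.
Finally, $\ip{z_l}{z_j}=\min(q_l,q_j)$ and $x\in S$.
The ladder \emph{achieves} $(v,\rho)$, where $v\in[0,\infty)^k$, if for some deterministic $o(1)$ terms the event
\begin{equation}\label{eq:succ}
\|x-z_k\|\le o(1),\qquad \max_l\big|\ip{g_l}x-v_l\sqrt N\big|\le o(\sqrt N),\qquad\|Rx\|^2\le\rho N
\end{equation}
is non-negligible. Deleting steps gives a ladder on any subset of $P$ that contains $1$.

\begin{proof}[Proof of Proposition~\ref{prop:up}]
Fix $\eta>0$. By Lemma~\ref{lem:ops}(b), there are an attainable profile with a bounded number $k$ of steps and $q_k=1$,
and a vector $b$ satisfying Eq.~\eqref{eq:feas}, with $\|b\|\le\Delta_M(S)+\eta\sqrt N$.

Apply Gram--Schmidt to $u_1,\dots,u_k$, completing arbitrarily in degenerate cases, to get orthonormal $f_1,\dots,f_k$.
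On the event in Eq.~\eqref{eq:attain} we have $\sum_{j\le l}\ip{f_j}x^2\ge q_l$.
Outside an event of probability $o(1)$, the vector $(\ip{f_l}x,\ip{g_l}x/\sqrt N)_{l\le k}$ is bounded.
By the pigeonhole principle, it lies in one fixed cube of side $N^{-1}$ on a non-negligible part of that event.
Along a subsequence the cube converges to a point $(a,v)$, and $b/\sqrt N$ converges to a vector $\bar b$.

Put $z_l=\sum_{j\le l}a_jf_j$ and replace $q_l$ by $\sum_{j\le l}a_j^2$.
Change the signs of the $g_l$ so that $v\ge0$, and merge steps with equal $q_l$ as in Lemma~\ref{lem:ops}(b).
We obtain a ladder with no rows that achieves $(v,0)$.
The left side of Eq.~\eqref{eq:feas} is non-decreasing in $w$ and $q$, so
\[
\sum_l\frac{(v_l+\bar b_l)^2}{\lambda(q_l)}\ge\alpha\int_0^1\frac1\lambda\qquad\text{for every weight }\lambda .
\]

Lemma~\ref{lem:peel} below gives nested sets $P_i$, cost vectors $c^{i}$ and numbers $n_i$
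with $\sum_in_i=\alpha$ and $\sum_in_ic^i_l\le(v_l+\bar b_l)^2$.
Split the $M$ rows into blocks of sizes $(n_i+o(1))N$.
Apply Lemma~\ref{lem:block} below on $P_1,P_2,\dots$ in turn, with $\kappa_l=v_l/(v_l+\bar b_l)$.
This is allowed because $\kappa_l^2\sum_in_ic^i_l\le v_l^2$. Moreover $(1-\kappa_l)^2\sum_in_ic^i_l\le\bar b_l^2$.
The final ladder has a standard Gaussian $M\times N$ matrix.
Hence $\sigma(A,S)\le(\|\bar b\|+\eta)\sqrt N$ is a non-negligible event.
By Gaussian concentration, $\E\sigma(A,S)\le\Delta_M(S)+2\eta\sqrt N+o(\sqrt N)$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $\alpha>0$ and $\mu\in[0,\infty)^k$ satisfy $\sum_l\mu_l/\lambda_l\ge\alpha\int_0^11/\lambda$ for all $P$-weights.
Then there are finitely many sets $P\supset P_1\supset P_2\supset\cdots$ containing $1$, $P_i$-weights $\lambda^i$, and numbers $n_i>0$,
such that $\sum_in_i=\alpha$ and $\sum_in_i\,c(P_i,\lambda^i)\le\mu$.
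\end{lemma}
\begin{proof}
We use induction on $k$. First, $\mu_k>0$.
Indeed, if $\lambda_l=1$ for $l<k$ and $\lambda_k\to0$, the integral diverges.
So we may delete the points with $\mu_l=0$; a weight for the smaller set is also a $P$-weight.
If $k=1$, then $c=1$ and we take $n_1=\alpha$.

Write $\omega_l=1/\lambda_l$ and $J(\omega)=\int_0^1(\sum_l\chi_l/\omega_l)^{-1}$.
Weighted harmonic means are concave, so $J$ is concave. It is homogeneous of degree one, and its gradient is the cost vector. Hence
\begin{equation}\label{eq:tangent}
J(\omega)\le c(P,\lambda')\cdot\omega\qquad\text{for all $\omega$ and every $P$-weight }\lambda' .
\end{equation}
If $\lambda$ and $\lambda'$ are weights, so is $(1/\lambda+1/\lambda')^{-1}$, and so is its interpolant on $P$.
Thus the vectors $\omega$ that come from $P$-weights form a convex cone.

The ratio $\mu\cdot\omega/J(\omega)$ attains its minimum $n^*\ge\alpha$ on this cone.
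To see this, normalize $\lambda_1=1$. Concavity gives $\lambda_l\ge1-q_l$.
As $\lambda_k\to0$ the ratio diverges, since $\mu_k>0$ and $J=O(\log(1/\lambda_k))$.
Let $c$ be the cost vector at a minimizer. Differentiating there in the direction of any $\omega$ in the cone gives
$\mu\cdot\omega\ge n^*c\cdot\omega$.

Put $n_1=\min(\alpha,\min_l\mu_l/c_l)$. If $n_1=\alpha$, we are done.
Otherwise $\mu-n_1c$ is non-negative and has a zero entry, and Eq.~\eqref{eq:tangent} gives
$(\mu-n_1c)\cdot\omega\ge(\alpha-n_1)J(\omega)$. Delete that entry and apply the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem:block}
Let a ladder on $P$ achieve $(v,\rho)$. Let $c=c(P,\lambda)$, $m/N\to n>0$ and $\kappa\in[0,1]^k$,
and suppose that $v_l^2\ge n\kappa_l^2c_l$ for all $l$.
For every $\eta>0$ there is a ladder on $P$, with $m$ more rows, that achieves $(v',\rho')$, where
\[
v_l'=\sqrt{v_l^2-n\kappa_l^2c_l},\qquad\rho'=\rho+n\sum_l(1-\kappa_l)^2c_l+\eta .
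\]
\end{lemma}
\begin{proof}
Fix a large integer $T$. The new rows will be $A'=T^{-1/2}\sum_{t=1}^TA_t$.

\textbf{Step I: the planted matrix.}
Put $q_0=0$, $z_0=0$, $\delta_l=q_l-q_{l-1}$ and $f_l=(z_l-z_{l-1})/\sqrt{\delta_l}$.
Let $Y$ be a standard Brownian motion in $\R^m$, independent of the ladder.
Cut $[q_{l-1},q_l]$ into $T$ equal intervals, and write the increment of $Y$ on the $t$-th one as $\sqrt{\delta_l/T}\,y_{l,t}$.
If $\delta_1=0$, set $f_1=0$ and $y_{1,t}=0$. Also set $f_{k+1}=0$ and $y_{k+1,t}=0$.
Let $Q_l$ be the orthogonal projection onto $\{f_1,\dots,f_l\}^\perp$.

Put $s_{0,t}=0$, $s_{k,t}=1$, and $s_{l,t}=q_l+(t-1)\delta_{l+1}/T$ for $0<l<k$. Define
\[
e_{l,t}=\int_{s_{l-1,t}}^{s_{l,t}}\frac{dY}{\lambda},\qquad
\varsigma_{l,t}^2=\int_{s_{l-1,t}}^{s_{l,t}}\frac{dq}{\lambda^2}.
\]
For fixed $t$, the vectors $e_{l,t}\sim\cN(0,\varsigma_{l,t}^2I_m)$ are independent.
The fraction of indices $t$ with $s_{l-1,t}<q\le s_{l,t}$ is within $1/T$ of $\chi_l(q)$ for $q\in(0,1]$.
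Since $\sum_l\lambda_l\chi_l=\lambda$, it follows that
\begin{equation}\label{eq:hat}
c_l^T:=\frac1T\sum_t\lambda_l^2\varsigma_{l,t}^2=c_l+O(1/T),\qquad
\frac1T\sum_{l,t}\lambda_le_{l,t}-Y(1)\sim\cN\big(0,O(T^{-2})I_m\big).
\end{equation}

For a subspace $E\subset\R^m$, choose an orthonormal basis measurably.
Let $\Sigma(E)$ consist of the normalizations of the non-zero integer vectors of length at most $2m$ in this basis.
Its inner products take $O(m^6)$ values, and it is $O(m^{-1/2})$-dense in the unit sphere of $E$.
Let $\Pi_{0,t}=I$. Recursively, let $\xi_{l,t}$ minimize $\ip\xi{e_{l,t}}$ over $\Sigma(\ran\Pi_{l-1,t})$, with a fixed rule for ties,
and put $\Pi_{l,t}=\Pi_{l-1,t}-\xi_{l,t}\xi_{l,t}^\top$.

Put $r_{l,t}=\kappa_l\lambda_l\varsigma_{l,t}\sqrt{nc_l/(Tc_l^T)}$, so that $v_l^2=v_l'^2+\sum_tr_{l,t}^2$.
Apply to $g_l$ and $T$ fresh standard Gaussian vectors an orthogonal matrix that maps
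$(v_l,0,\dots,0)$ to $(v_l',r_{l,1},\dots,r_{l,T})$.
This gives independent standard Gaussian vectors $g_l',g_{l,1},\dots,g_{l,T}$, which we call the \emph{fields of level $l$}.

With fresh standard Gaussian matrices $W_t$, define
\begin{equation}\label{eq:plant}
\begin{gathered}
X_{k+1,t}=\Pi_{k,t}W_tQ_k,\qquad
X_{l,t}=\xi_{l,t}(Q_lg_{l,t})^\top+\Pi_{l,t}\,y_{l+1,t}f_{l+1}^\top+X_{l+1,t}\quad(l\le k),\\
A_t=y_{1,t}f_1^\top+X_{1,t}.
\end{gathered}
\end{equation}

\textbf{Step II: the planted matrix has the required effect.}
Each $\ip{g_{l,t}}{f_j}$ with $j\le l$ is standard normal or zero.
So these numbers are at most $N^{1/4}$ in absolute value, except with probability $e^{-\Omega(\sqrt N)}$.
The vectors $e_{l,t}$ and $y_{l,t}$ are each independent of $\Pi_{l-1,t}$, which has bounded corank.
The Brownian motion, the fresh vectors and the $W_t$ are independent of the ladder.
Hence, on a $1-o(1)$ fraction of the event in Eq.~\eqref{eq:succ}, the following hold up to $o(\sqrt N)$:
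\[
\ip{g_l'}x=v_l'\sqrt N,\quad\ip{Q_lg_{l,t}}x=r_{l,t}\sqrt N,\quad
\sqrt m\,\varsigma_{l,t}\xi_{l,t}=-e_{l,t},\quad\Pi_{l-1,t}y_{l,t}=y_{l,t},\quad W_tQ_kx=0 .
\]
Also $\ip{f_l}x=\sqrt{\delta_l}+o(1)$. By Eqs.~\eqref{eq:hat} and~\eqref{eq:plant}, up to $O(\sqrt N/T)+o(\sqrt N)$,
\[
A'x=Y(1)-\frac1T\sum_{l,t}\kappa_l\lambda_le_{l,t}=\frac1T\sum_t\sum_l(1-\kappa_l)\lambda_le_{l,t}.
\]
By convexity in $t$ and independence in $l$, the last vector has squared norm at most
$m\sum_l(1-\kappa_l)^2c_l^T+o(N)$ with probability $1-o(1)$.
So for large $T$, the sequence $(R,A'),z_1,g_1',\dots,z_k,g_k',x$ satisfies Eq.~\eqref{eq:succ} for $(v',\rho')$
on a non-negligible event. Call this event \emph{success}.

\textbf{Step III: removing the planting.}
Write $\sP\lhd\sQ$ if $\sP(E)\le N^C\sQ(E)^{c}$ for all events $E$, with constants $C$ and $c\in(0,1]$.
This relation is transitive.
By the layer-cake formula and Jensen's inequality, it is preserved when one Markov kernel is applied to both laws.
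It is also preserved when both laws are averaged over a common conditioning variable, if the constants are uniform.

Let $\cH_l$ consist of $R$, $z_1,\dots,z_l$, the fields of levels below $l$, and $Y$ on $[0,q_l]$.
For $l=k+1$ we read $x$ for $z_{k+1}$ and put $q_{k+1}=1$.
The projections $\Pi_{l-1,t}$ and $Q_l$, and the matrices $A_t-X_{l,t}$, are functions of $\cH_l$. Write $X_l=(X_{l,t})_t$.
For $l=k+1,\dots,1$ we construct a law $\sP_l$ of the sequence
$\cH_l,X_l,g_l',z_{l+1},\dots,g_k',x$, under which success is non-negligible and:
\begin{enumerate}
\item[(i)] $\cH_l$ has its law from Step I;
\item[(ii)] given $\cH_l$, $X_l$ has the law of $(\Pi_{l-1,t}W_tQ_l)_t$ with fresh $W_t$;
\item[(iii)] each $g_j'$ with $j\ge l$ is standard Gaussian and independent of everything before it in this sequence.
\end{enumerate}
The law from Step I serves as $\sP_{k+1}$.

Work under $\sP_{l+1}$ and condition on $\cH_l$. By (ii) and Eq.~\eqref{eq:plant},
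\[
X_{l,t}=\xi_{l,t}(Q_lg_{l,t})^\top+(\Pi_{l-1,t}-\xi_{l,t}\xi_{l,t}^\top)\widetilde W_t,\qquad
\widetilde W_t=y_{l+1,t}f_{l+1}^\top+W_tQ_{l+1}.
\]
The matrix $\widetilde W_t$ is standard Gaussian on $\R^m\otimes\ran Q_l$, whatever the value of $f_{l+1}$.
The vector $\xi_{l,t}$ uses $Y$ only up to time $s_{l,t}$.
So $\widetilde W_t$ is independent of the fields of level $l$, $\xi_{l,t}$ and $X_{l,1},\dots,X_{l,t-1}$, taken jointly.

Let $\Lambda_t$ be the law of
\[
(X_{l,1},\dots,X_{l,t},\ Q_lg_{l,t+1},\dots,Q_lg_{l,T},\ g_l'),
\]
and let $\gamma_t$ be the standard Gaussian law on the same linear space. Then $\Lambda_0=\gamma_0$.
Moreover $\Lambda_t=\Lambda_{t-1}\mathsf K$, where the kernel $\mathsf K$ draws $\xi_{l,t}$ from its conditional law given the current vector,
and forms $X_{l,t}$ with a fresh $\widetilde W_t$.
Lemma~\ref{lem:swap}, applied with the other coordinates fixed, gives $\gamma_{t-1}\mathsf K\lhd\gamma_t$.
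By induction $\Lambda_T\lhd\gamma_T$, uniformly in $\cH_l$.

Define $\sP_l$ by changing the conditional law of $(X_l,g_l')$ from $\Lambda_T$ to $\gamma_T$.
Keep the conditional law of $z_{l+1},g'_{l+1},\dots,x$ given $(\cH_l,X_l,g_l')$.
Where that law is undefined, use fresh fields and any admissible $z_j$ and $x$.
Properties (i)--(iii) hold. On the variables listed, $\sP_{l+1}\lhd\sP_l$, so success remains non-negligible.

Under $\sP_1$, the matrices $A_t=y_{1,t}f_1^\top+W_tQ_1$ are independent, standard Gaussian, and independent of $(R,z_1)$.
Together with (iii), this shows that $(R,A'),z_1,g_1',\dots,x$ is the required ladder.
\end{proof}

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}

In this appendix ``w.h.p.'' means with probability $1-o(1)$, and random $o(1)$ terms tend to zero in probability.

Fix $\eta\in(0,1)$. Let $x_A$ minimize $\|Ax\|$ over an $\eta$-net in $S$ of size at most $(3/\eta)^N$, and let $\nu$ be the law of $x_A$.
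Since $\|A\|\le(2+o(1))\sqrt N$, w.h.p.
\begin{equation}\label{eq:eps}
\|Ax_A\|\le\epsilon\sqrt M,\qquad\text{where }\ \epsilon\sqrt M:=\E\sigma(A,S)+3\eta\sqrt N .
\end{equation}
Shrinking $S$ can only increase $\Delta_M(S)$, so we replace $S$ by the support of $\nu$.

Fix $\beta\ge2$. Constants $C$ and $c$ depend only on $\alpha$ and $\beta$.
Let $\Omega$ be the set of functions $\omega=1/\lambda$, where $\lambda$ is a weight with $\lambda(1)=1$ and slope
\[
\zeta:=-\lambda'=\omega'/\omega^2\in[1/\beta,\beta].
\]
The functions $\zeta$, $\omega$ and $\omega'$ are non-decreasing and lie in $[c,C]$.
The set $\Omega$ is convex: harmonic means of weights are weights, and the slope conditions read $\omega'\ge\omega^2/\beta$ and $\omega'(1)\le\beta$.
It is compact in the metric $\int_0^1|\omega'-\tilde\omega'|$.
Call $\omega$ \emph{simple} if $\zeta$ is a step function with $\zeta<\beta$. The simple elements are dense.

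A \emph{control} consists of a standard Brownian motion $(B_\theta)_{\theta\le1}$ in $\R^N$,
an adapted process $u_\theta$ in the unit ball, and a random point $x\in S$. Its \emph{score} is the random convex function
\begin{gather*}
\cL(\omega)=\frac1{\sqrt M}\Big\langle x,\int_0^1\omega\,dB\Big\rangle+\frac12\int_0^1\big(1-\|x-u_\theta\|^2\big)\,d\omega+D(\omega),\\
D(\omega)=-\int_0^1\omega+\frac12\int_0^1\omega^2-\frac12\int_0^1\theta\,d\omega .
\end{gather*}
Integration by parts shows that w.h.p.\ $\cL$ is $C$-Lipschitz on $\Omega$.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Fix $t\in(0,1)$. Lemma~\ref{lem:all} below gives a control that satisfies, with probability bounded away from zero,
\begin{equation}\label{eq:good}
\inf_{\omega\in\Omega}\cL(\omega)\ge-\frac{\epsilon^2}2-\frac{\log|S|}{\beta M}-C\sqrt t .
\end{equation}

\textbf{Step I: discretization.}
Cut $[0,1]$ into equal intervals $I_1,\dots,I_k$. Let $g_l$ be $\sqrt k$ times the increment of $B$ on $I_l$.
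Let $\bar u_1=0$, and let $\bar u_l$ be the average of $u$ on $I_{l-1}$.
Then $\bar u_1,g_1,\dots,\bar u_k,g_k,x$ is a strategy.
Let $w_l$ be $\ip{g_l}x_+$ rounded down to a multiple of $\sqrt M/k^2$.
Let $q_l$ be $(1-\|x-\bar u_l\|^2)_+$ rounded down to a multiple of $1/k$.
On $I_l$ put $a(\theta)=w_l\sqrt{k/M}$ and $q(\theta)=q_l$, and define the linear functional
\[
\ell(\omega)=\int a\omega+\frac12\int(q(\theta)-\theta)\,d\omega-\int\omega .
\]
W.h.p., $B$ is within $\sqrt{N/k}$ of its linear interpolant in $L^2[0,1]$,
and the matrix $(g_1,\dots,g_k)$ has norm $(1+o(1))\sqrt N$, so that $\|a\|_2\le2/\sqrt\alpha$.
By Jensen's inequality, $\|x-\bar u_l\|^2$ is at most the average of $\|x-u_\theta\|^2$ on $I_{l-1}$.
The shift by one interval costs $C/k$, because $\omega'$ is bounded and monotone.
Hence $\cL(\omega)\le\ell(\omega)+\frac12\|\omega\|_2^2+C/\sqrt k$ on $\Omega$.

On these events $(w,q)$ takes a bounded number of values. One fixed profile therefore satisfies
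Eq.~\eqref{eq:attain} with probability bounded away from zero, and it also satisfies
\[
\ell(\omega)+\tfrac12\|\omega\|_2^2\ge-\tfrac12\epsilon_1^2\quad\text{on }\Omega,\qquad
\epsilon_1^2:=\epsilon^2+\frac{3\log(3/\eta)}{\alpha\beta}+C\sqrt t+\frac C{\sqrt k}.
\]
By Lemma~\ref{lem:ops}(c), it becomes attainable after each $w_l$ is lowered by $O(1)$.

\textbf{Step II: choice of $b$.}
Let $\omega_*$ minimize $\ell+\frac12\|\cdot\|_2^2$ on $\Omega$, and put $2\varrho=\epsilon_1^2-\|\omega_*\|_2^2$.
First-order optimality gives
\begin{equation}\label{eq:foc}
\ell(\omega)+\int\omega_*\omega\ \ge\ \ell(\omega_*)+\|\omega_*\|_2^2\ \ge\ -\varrho\qquad(\omega\in\Omega).
\end{equation}
For $\omega=1/(1+\beta(1-\theta))$ we have $\|\omega\|_2\le\beta^{-1/2}$ and $\int(1-\theta)\,d\omega\le\int\omega$.
Hence $-\varrho\le3/\sqrt{\alpha\beta}$.

Now let $\omega=1/\lambda\in\Omega$. We use the inequality $y^2/\lambda(q)\ge2y\omega-\omega^2\lambda(q)$,
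then the concavity bound $\lambda(q)\le\lambda(\theta)-\zeta(\theta)(q-\theta)$, and then Eq.~\eqref{eq:foc}:
\[
\int\frac{(a+\omega_*)^2}{\lambda(q(\theta))}\,d\theta
\ge\int\Big(2(a+\omega_*)\omega-\omega+\omega'\cdot(q-\theta)\Big)\,d\theta
\ge\int\frac1\lambda-\frac{2\varrho}{\lambda(1)} .
\]
Put $b_l=\sqrt M\,\|\omega_*\|_{L^2(I_l)}$. By Minkowski's inequality, $(w_l+b_l)^2\ge M\int_{I_l}(a+\omega_*)^2$.
Append the step $(0,1)$ with $b_{k+1}^2=2\varrho_+M$. Then Eq.~\eqref{eq:feas} holds whenever $\lambda(1)/\lambda\in\Omega$.

\textbf{Step III: all weights.}
Given any weight $\lambda$, put $\lambda_1(q)=\lambda((q-2/\beta)_+)$ and $\lambda_2(q)=\lambda_1(q)+\lambda_1(1)(1-q)/\beta$.
By concavity and positivity of $\lambda$, we have $|\lambda_1'|\le\beta\lambda_1(1)/2$. So $\lambda_2(1)/\lambda_2\in\Omega$.
Also $\lambda\le\lambda_2\le(1+1/\beta)\lambda_1$, which gives
$\int1/\lambda_2\ge\int1/\lambda-3/(\beta\lambda(1))$.
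Thus Eq.~\eqref{eq:feas} holds for all weights once $b_{k+1}^2$ is increased by $3M/\beta$. We conclude that
\[
\Delta_M(S)\le\sqrt M\,\Big(\epsilon_1^2+\frac6{\sqrt{\alpha\beta}}+\frac3\beta\Big)^{1/2}+O(1).
\]
Let $N\to\infty$, then $k\to\infty$ and $t\to0$, then $\beta\to\infty$, and finally $\eta\to0$.
\end{proof}

For simple $\omega$ and $\psi:S\to\R$, let $\Phi=\Phi_{\omega,\psi}$ solve Parisi's equation on $[0,1]\times\R^N$:
\begin{equation}\label{eq:pde}
\partial_\theta\Phi+\frac M2\omega^2\big(\operatorname{tr}\nabla^2\Phi+\zeta\|\nabla\Phi\|^2\big)=0,\qquad
\Phi(1,h)=\frac1\beta\log\sum_{x\in S}e^{\beta(\psi(x)+\ip hx)} .
\end{equation}
Where $\zeta$ is constant, $e^{\zeta\Phi}$ solves a backward heat equation.
It follows that $\Phi(\theta,\cdot)$ is smooth, convex and $1$-Lipschitz, that $\Phi(0,0)$ is convex in $\psi$, and that $\Phi(0,0)\ge\max\psi$.

\begin{lemma}\label{lem:guerra}
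For a fixed simple $\omega$, uniformly in the finite set $S$ and in $\psi$,
\[
\E\max_{x\in S}\big[\psi(x)-\tfrac12\|Ax\|^2\big]\le\Phi_{\omega,\psi}(0,0)+MD(\omega)+o(N).
\]
\end{lemma}
\begin{proof}
We use Guerra's interpolation \cite{Guerra} in its Poisson form \cite{FL}, with three results from \cite{Pan}.
\begin{enumerate}
\item[(F1)] (Chapter 2 and Theorem 4.4.) Let $\Theta\in[0,1]$ take finitely many values, including $0$ and $1$.
Its Ruelle cascade has random weights $v_\gamma$ and overlaps $\Theta_{\gamma\gamma'}$, with $\Theta_{\gamma\gamma}=1$.
Let $h_\gamma$ be centered Gaussian vectors with cross-covariances $s(\Theta_{\gamma\gamma'})I$, where $s$ is increasing and $s(0)=0$.
For Lipschitz $f$, the mean of $\log\sum_\gamma v_\gamma e^{f(h_\gamma)}$ is given by Parisi's recursion.
Its $L^1$ fluctuation is bounded in terms of the law of $\Theta$ alone.
The overlap of two indices drawn with probabilities proportional to $v_\gamma e^{f(h_\gamma)}$ has the law of $\Theta$.
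\item[(F2)] (Theorem 3.2.) Add to a random Hamiltonian on unit vectors the independent term $s_N\sum_{p\ge1}2^{-p}\vartheta_pG_p(x)$.
Here the $G_p$ are independent Gaussian processes with covariance $\ip x{x'}^p$.
Suppose that $s_N\to\infty$, and that the log-partition function has $L^1$ fluctuation $o(s_N^2)$, uniformly in $\vartheta\in[0,3]^{\mathbb N}$.
Then the error in each Ghirlanda--Guerra identity, averaged over $\vartheta\in[1,2]^{\mathbb N}$, tends to zero.
\item[(F3)] (Section 2.4.) A limiting overlap array that satisfies these identities is non-negative.
Off the diagonal, it is a weak limit of overlap arrays of Ruelle cascades.
\end{enumerate}

Let $\Theta$ have distribution function $\zeta/\beta$ on $[0,1)$, and put $s(\theta)=\int_0^\theta\omega^2$.
For $0\le t\le M$, consider the Gibbs measure on pairs $(\gamma,x)$ with weights
\[
v_\gamma\exp\beta\Big(\psi(x)+\sqrt{M-t}\,\ip{h_\gamma}x-\frac12\sum_{i\le\pi(t)}\ip{a_i}x^2\Big).
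\]
Here $\pi(t)$ is Poisson with mean $t$, and the $a_i$ are standard Gaussian vectors.
Perturb it as in (F2) with $s_N=N^{1/3}$. Let $F(t)$ be $1/\beta$ times the expected log-partition function.

By (F1), $F(0)=\Phi(0,0)+O(s_N^2)$.
By Jensen's inequality, one row changes the expectation by at most $1/2$.
So $F(M)$ is at least the left side of the lemma minus $O(\sqrt M)$.

The fluctuation of the log-partition function is $O(\sqrt N)$.
Indeed, the cascade and its field contribute $O(1)$ by (F1).
After averaging over them, the perturbation contributes $O(s_N)$ by the Gaussian Poincar\'e inequality.
The effect of an added row has bounded second moment, so the rows contribute $O(\sqrt M)$ by the Poincar\'e inequality for Poisson processes.
Thus (F2) applies.

Write $[\,\cdot\,]$ for the Gibbs average and $R_{12}=\ip{x^1}{x^2}$ for the overlap of two samples.
With a fresh Gaussian vector $a$, integration by parts gives the bounded derivative
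\begin{equation}\label{eq:deriv}
F'(t)=\frac1\beta\E\log\big[e^{-\beta\ip ax^2/2}\big]-\frac\beta2\E\big[s(1)-s(\Theta_{12})R_{12}\big].
\end{equation}
It suffices to show that its average over $\vartheta$ is at most $D(\omega)+o(1)$, uniformly.
Suppose not. By (F2), there is then a sequence of systems, times and values of $\vartheta$
along which $F'-D(\omega)$ stays above a positive constant and the Ghirlanda--Guerra errors vanish.
Pass to a subsequence along which the overlap array converges in law and $(\Theta_{12},R_{12})\to(\Theta,R)$.

For a random $X\in[0,1]$, put $\lambda_X(q)=1+\beta(1-\E\max(q,X))$. Then $\lambda_\Theta=1/\omega$.
The first term of Eq.~\eqref{eq:deriv} is a continuous functional of the law of the overlap array.
To see this, note that the moments of $[e^{-\beta\ip ax^2/2}]\in(0,1]$ are such functionals,
and that its logarithm is bounded in $L^2$ by Jensen's inequality.
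For a cascade with overlap law $X$, the recursion for this term is solved by
$-z^2/(2\lambda_X(q))-\frac12\int_q^11/\lambda_X$, evaluated at $q=z=0$.
By (F3), the first term therefore tends to $-\frac12\int_0^11/\lambda_R$.

Convexity of $1/y$ and of $\max(q,\cdot)$ gives
\[
\frac1{\lambda_R(q)}\ge\omega(q)+\beta\omega(q)^2\,\E\,1_{\Theta>q}(R-\Theta),
\qquad\text{so}\qquad
\int\frac1{\lambda_R}\ge\int\omega+\beta\,\E\,s(\Theta)(R-\Theta).
\]
Hence
\[
\lim F'\le-\frac12\int\omega-\frac\beta2\big(s(1)-\E\,\Theta s(\Theta)\big)
=-\frac12\int\omega-\frac12\int\zeta\cdot(s+\theta\omega^2)=D(\omega).
\]
The last step uses $\int\zeta s=\int\omega^2(\lambda-1)$ and $\zeta\omega^2=\omega'$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:all}
For each $t\in(0,1)$ there is $p>0$ such that, for all large $N$, some control satisfies Eq.~\eqref{eq:good} with probability at least $p$.
\end{lemma}
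\begin{proof}
Let $\cN$ be a finite $t^2$-net of $\Omega$ made of simple elements.

\textbf{Step I: one control for each $\omega\in\cN$.}
Choose $\psi_\omega$ to minimize $\Phi_{\omega,\psi}(0,0)-\int\psi\,d\nu$.
A minimizer exists, because this function is invariant under adding constants and is at least $\max\psi-\int\psi\,d\nu$.
Normalize it so that $\Phi_\omega:=\Phi_{\omega,\psi_\omega}$ satisfies $\Phi_\omega(0,0)=-MD(\omega)$.
The \emph{control $\omega$} is defined by $h_0=0$ and
\[
dh=\sqrt M\,\omega\,dB+Mu\,d\omega,\qquad u_\theta=\nabla\Phi_\omega(\theta,h_\theta),\qquad
x\sim p_\omega(x\mid h_1)\propto e^{\beta(\psi_\omega(x)+\ip{h_1}x)} .
\]
Differentiating Eq.~\eqref{eq:pde} in $\psi$ shows that the law of $x$ is $\nabla_\psi\Phi(0,0)$, which equals $\nu$.
So we can realize all these controls on one probability space with the same $x$.

The maximum in Lemma~\ref{lem:guerra} has variance $O(N)$, by the Gaussian Poincar\'e inequality.
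Evaluate it at $x_A\sim\nu$ and use Eq.~\eqref{eq:eps}. This gives
\begin{equation}\label{eq:psi}
-\psi_\omega(x)/M\ge-\epsilon^2/2-o(1).
\end{equation}

\textbf{Step II: two properties of the control $\omega$.}
Let $\mathcal F_\theta$ be the filtration of $B$, and put $V_\theta=\nabla^2\Phi_\omega(\theta,h_\theta)$. By It\^o's formula,
\[
du=\sqrt M\,\omega V\,dB,\qquad dV=-M\zeta\omega^2V^2\,d\theta+d(\text{martingale}).
\]
The terminal values are $u_1=\E(x\mid\mathcal F_1)$ and $V_1=\beta\Cov(x\mid\mathcal F_1)$.
Since $\zeta\ge1/\beta$, comparing the two equations gives $\Cov(x\mid\mathcal F_\theta)\preceq\beta V_\theta$.
Also $\E\int M\omega^2\|V\|_F^2\le1$. Therefore $\E\int\ip{x-u_\theta}{u_\theta}^2d\theta\le CM^{-1/2}$, and
\begin{equation}\label{eq:orth}
\int_0^1|\ip{x-u_\theta}{u_\theta}|\,d\theta=o(1).
\end{equation}

Next, let $\zeta=\zeta_j$ on $[\theta_j,\theta_{j+1})$, where $0=\theta_0<\dots<\theta_r=1$, and put $\zeta_r=\beta$.
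By Girsanov's theorem, the law of $h$ has density $\exp\int\zeta\,d\Phi_\omega(\theta,h_\theta)$
with respect to the law of $\sqrt M\int\omega\,dB$.
So the density of $h$ given $x$ is proportional to
\[
\exp\Big(\beta\ip{h_1}x-\sum_{j=1}^r(\zeta_j-\zeta_{j-1})\Phi_\omega(\theta_j,h_{\theta_j})\Big),
\]
which is log-concave.
A log-concave tilt of a Gaussian measure satisfies the same concentration inequality for Lipschitz functions as that measure \cite{Ledoux}.
Apply this to finite-dimensional marginals and pass to the limit.
If $f(x,h)$ is $(C/M)$-Lipschitz in $h$ for the supremum norm, we get
\begin{equation}\label{eq:conc}
\Pr\big(|f(x,h)-\E(f\mid x)|>y\big)\le2e^{-cMy^2}.
\end{equation}

\textbf{Step III: testing one control against another weight.}
For $\pi\in\cN$, let $\cL^\pi$ be the score of the control $\pi$, and let $h^\pi$ be its field. Put
\[
H^\pi=-\frac{\log p_\pi(x\mid h_1^\pi)}{\beta M}\le\frac{\log|S|}{\beta M}+o(1),\qquad\cK^\pi=\cL^\pi+H^\pi .
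\]
Fix $\omega\in\cN$. With $B$ and $u$ taken from the control $\pi$, define
\begin{gather*}
h_\theta=\sqrt M\int_0^\theta\omega\,dB+M\int_0^\theta u\,d\omega,\qquad
v_\theta=\frac{\ip x{h_\theta}}M,\qquad\varphi_\theta=\frac{\Phi_\omega(\theta,h_\theta)-\Phi_\omega(0,0)}M,\\
\Gamma_1=\frac12\int\|u-\nabla\Phi_\omega(\theta,h_\theta)\|^2d\omega,\qquad
\Gamma_2=\frac1{\beta M}\log\frac{p_\pi(x\mid h_1^\pi)}{p_\omega(x\mid h_1)},\qquad
\Gamma^{\pi,\omega}=\Gamma_1+\Gamma_2 .
\end{gather*}
Markov's inequality gives $\Gamma_2\ge-o(1)$, and clearly $\Gamma^{\omega,\omega}=0$.
By It\^o's formula, uniformly in $\theta$,
\begin{equation}\label{eq:ito}
\varphi_\theta=\frac12\int_0^\theta\big(\|u\|^2-\|u-\nabla\Phi_\omega\|^2\big)\,d\omega+o(1).
\end{equation}
We also have
\[
\cL^\pi(\omega)=v_1-\frac12\int\|u\|^2d\omega+D(\omega),\qquad
\psi_\omega(x)+\ip x{h_1}=\Phi_\omega(1,h_1)+\frac1\beta\log p_\omega(x\mid h_1).
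\]
With the normalization of $\psi_\omega$, these identities give
\begin{equation}\label{eq:gap}
\cK^\pi(\omega)=-\psi_\omega(x)/M-\Gamma^{\pi,\omega}+o(1),\qquad\text{and so}\qquad
\cK^\pi(\omega)\le\cK^\omega(\omega)+o(1).
\end{equation}

\textbf{Step IV: nearby controls have nearby scores.}
Let $\pi,\omega\in\cN$ be at distance at most $3t$. We claim that w.h.p.
\begin{equation}\label{eq:cont}
\sup_{\tilde\omega\in\Omega}|\cL^\pi(\tilde\omega)-\cL^\omega(\tilde\omega)|\le C\sqrt t .
\end{equation}
By Eq.~\eqref{eq:gap} and the Lipschitz property of the scores,
\[
\Gamma^{\pi,\omega}+\Gamma^{\omega,\pi}
=\cL^\omega(\omega)-\cL^\omega(\pi)+\cL^\pi(\pi)-\cL^\pi(\omega)+o(1)\le Ct .
\]
So w.h.p.\ $\Gamma^{\pi,\omega}\le Ct$ and $\Gamma_1\le Ct$.

By the same Lipschitz property, it is enough to treat a fixed $\tilde\omega\in\cN$. Define
\[
f(x,h)=\int\frac{\tilde\omega}{\omega}\,(dv-2\,d\varphi)+\int\frac{\tilde\omega'}{\omega'}\,d\varphi+D(\tilde\omega).
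\]
The integrands have supremum and total variation at most $C$, and the integrals are defined by parts.
So $f$ is $(C/M)$-Lipschitz in $h$.
Eqs.~\eqref{eq:orth} and~\eqref{eq:ito} show that $|\cL^\pi(\tilde\omega)-f(x,h)|\le C\Gamma_1+o(1)$.

Let $\sP$ be the law of the control $\pi$. Put $z=\sqrt M\zeta\omega(\nabla\Phi_\omega-u)$, and define $\sQ$ by
\[
\frac{d\sQ}{d\sP}=\exp\Big(\int\ip z{dB}-\frac12\int\|z\|^2\Big)\,\frac{p_\omega(x\mid h_1)}{p_\pi(x\mid h_1^\pi)} .
\]
Under $\sQ$, the pair $(x,h)$ has the law that it has in the control $\omega$.
Since $\zeta\le\beta$, w.h.p.\ under $\sP$ we have
\[
\log\frac{d\sP}{d\sQ}\le\beta M\,\Gamma^{\pi,\omega}+o(M)\le CtM .
\]
Apply Eq.~\eqref{eq:conc} with $y$ a large multiple of $\sqrt t$.
It follows that w.h.p.\ under $\sP$, $f(x,h)$ is within $C\sqrt t$ of $\E_\sQ(f\mid x)$.
This function of $x$ does not depend on $\pi$, and the same bound holds for $\pi=\omega$. This proves Eq.~\eqref{eq:cont}.

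\textbf{Step V: choosing the control.}
W.h.p.\ all the estimates above hold for all pairs in $\cN$.
On this event, let $\pi\in\cN$ minimize $\cK^\pi(\pi)$.
Given $\tilde\omega\in\Omega$, pick $\omega\in\cN$ within $t^2$ of $(1-t)\pi+t\tilde\omega$.
Minimality, convexity and Eq.~\eqref{eq:gap} give
\[
\cK^\pi(\pi)\le\cK^\omega(\omega)\le(1-t)\cK^\omega(\pi)+t\,\cK^\omega(\tilde\omega)+Ct^2
\le(1-t)\cK^\pi(\pi)+t\,\cK^\omega(\tilde\omega)+Ct^2+o(1).
\]
By Eqs.~\eqref{eq:psi} and~\eqref{eq:gap}, it follows that $\cK^\omega(\tilde\omega)\ge-\epsilon^2/2-Ct$.
The set $\Omega$ has diameter at most $2$, so $\omega$ is within $3t$ of $\pi$.
Subtracting $H^\omega$ and using Eq.~\eqref{eq:cont}, we see that $\cL^\pi$ satisfies Eq.~\eqref{eq:good}.
The index $\pi$ is random, but one fixed element of $\cN$ occurs with probability at least $1/(2|\cN|)$.
\end{proof}

\section{Proofs of the Corollaries and of Example~\ref{ex:rev}}\label{app:cor}

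\begin{proof}[Proof of Corollary~\ref{cor:M}]
For $0\le\theta\le1$ we have $(w_l+\theta b_l)^2\ge\theta^2(w_l+b_l)^2$. So $\Delta_M/\sqrt M$ is non-decreasing in $M$.
Thus $\Delta_M\ge\sqrt{1+\eta}\,r$ in the first case, and $\Delta_M\le\sqrt{1-\eta}\,r$ in the second.
Remark~\ref{rem:gordon} gives $M^*\le4N$. Since $\sigma$ increases when rows are added, we may assume $M\le9N$.
Theorem~\ref{thm:main} now applies with $t$ a small multiple of $\eta\epsilon\sqrt N$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:rev}]
Take $u_1=0$, let $x$ maximize $\ip{g_1}x$ on $S$, and take $u_2=x$. This attains $w=(\bar w(S),0)$, $q=(0,1)$.
Let $c$ be the cost vector of the weight $1-(1-\tau)q$ on $P=\{0,1\}$. Direct integration gives
\[
(1-\tau)^2c_1=\tau-1-\log\tau,\qquad\tau^2c_1+c_2=\tau .
\]
With $b=(\tau\sqrt{Mc_1},\sqrt{Mc_2})$ we get $(w_l+b_l)^2=Mc_l$ and $\|b\|^2=M\tau$.
Every weight lies above its chord, so Eq.~\eqref{eq:tangent} implies Eq.~\eqref{eq:feas}.
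\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:l1}]
Let $t_K(x)$ be the fraction of $\|x\|_1$ carried by the $K$ largest entries of $x$ in absolute value,
and let $S_K=\{x\in\mathbb S^{N-1}:t_K(x)\ge1/2\}$.
By the null space property \cite{FR}, all $K$-sparse vectors are recovered exactly when $\sigma(A,S_K)>0$. We will use
\begin{equation}\label{eq:top}
t_{K'}(x)\ge t_K(x)+\frac{K'-K}N\big(1-t_K(x)\big)\qquad(K\le K'\le N).
\end{equation}

Suppose $\rho<\rho'<\rho_*(\alpha)$.
By Lemma~\ref{lem:ops}(b), take a nearly optimal profile $(w,q)$ on $S_K$ with a bounded number of steps.
Take the strategy from Lemma~\ref{lem:ops}(c), and an independent uniform index $I\le N$. Put
\[
X=\sqrt N\,x_I,\qquad U_l=\sqrt N\,(u_l)_I,\qquad G_l=(g_l)_I ,
\]
and let $T$ be the event that $I$ indexes one of the $K$ largest entries of $x$.
For large $N$ this is a scalar strategy of sparsity $\rho'$.
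Its profile is at least $(w/\sqrt N-o(1),q)$ in each coordinate.
With Lemma~\ref{lem:ops}(a), we get $\liminf\Delta_M(S_K)/\sqrt N\ge\delta(\alpha,\rho')>0$.
By Theorem~\ref{thm:main}, recovery succeeds w.h.p.

Now suppose $\rho_*(\alpha)<\rho'<\rho''<\rho$, so that $\delta(\alpha,\rho')=0$.
Take $N$ independent copies of a nearly optimal scalar strategy as coordinates.
Divide the predictions by $\sqrt N$ and normalize $x$.
By the law of large numbers and Eq.~\eqref{eq:top}, w.h.p.\ $x\in S_{K''}$, where $K''=\lceil\rho''N\rceil$.
On the complementary event, replace $x$ by a fixed point of $S_{K''}$.
The law of large numbers and Lemma~\ref{lem:ops}(a) then give $\Delta_M(S_{K''})=o(\sqrt N)$.
By Theorem~\ref{thm:main}, w.h.p.\ some $x\in S_{K''}$ has $\|Ax\|=o(\sqrt N)$.

The smallest non-zero singular value of $A$ is $(1-\sqrt\alpha+o(1))\sqrt N$.
So the projection $z$ of $x$ onto $\ker A$ satisfies $\|z-x\|=o(1)$, and hence $\|z-x\|_1=o(\sqrt N)$.
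By Kashin's theorem \cite{FR}, w.h.p.\ $\|z\|_1\ge c(\alpha)\sqrt N\|z\|$ on $\ker A$.
Therefore $t_{K''}(z)\ge1/2-o(1)$, and Eq.~\eqref{eq:top} gives $t_K(z)>1/2$. So recovery fails w.h.p.
\end{proof}

\end{document}
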